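# On the Source Sample Complexity of Lipschitz and Cycle-Consistent Translators

Claude

*Autonomous unpublished manuscript*

## Abstract

An unpaired translator, unlike an ordinary generator, does not know the law of its own input. Existing guarantees account for this by charging the full cost of estimating that law. In this study, we determine how much of the charge is necessary. For an $m$-smooth source in dimension $k$, observed $n$ times, and a target in dimension $d\le k$, we show that the minimax total variation error of $L$-Lipschitz translators is of order $\min\{L^{-m-k/2},\,L^{-d/2}n^{-m'/(2m'+d)}\}$, where $m'=m+(k-d)/2$. Every surplus source dimension is thus worth half a derivative, and a single observation does as well as $L^{2m+k}$ of them. We obtain the corresponding Wasserstein rate too. We then show that cycle-consistency works against these gains. In equal dimensions, we find the minimax rate jointly in the sample size, the Lipschitz constant and the tolerated cyclic loss. Exact cycle-consistency restores the full cost of estimating the source.

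## 1 Introduction

Cycle-consistent networks, of which CycleGAN [2] is the best known, learn a pair of maps between two laws that are seen only through samples. Each law serves once as a target and once as a source. The first role is familiar from density estimation. The second has no counterpart in a GAN, whose latent law is chosen by the user.

Chakrabarty and Das [1] set up a statistical theory of such networks. They equip the two domains with separate dimensions, smoothness indices and sample sizes, and single out Lipschitz translators because these preserve the information in their input. Their bounds contain terms of order $n^{-1/k}$ and $n^{-m/((k\vee2)m+k)}$, where $n$, $k$ and $m$ describe the source of the backward translator. Both deteriorate rapidly with $k$.

This prompts a question: *how much does a translator need to know about its source?* A map that mixes its input sends many different laws to nearly the same output, and need not tell them apart. Two features of the model limit such mixing. The Lipschitz constant restricts how far nearby points can be separated, and cycle-consistency restricts how far apart two merged points can be. We quantify both effects. Our contributions are as follows.

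- We determine the minimax translation error of $L$-Lipschitz maps with an unknown source, under total variation and the 1-Wasserstein distance [Theorem (1)]. The exponent of $n$ *improves* with the dimension of the source.

- We show that the first source observation gains a factor $L^{-k/2}$, after which nothing is gained until $n\asymp L^{2m+k}$ [Proposition (1)]. When the target is unknown as well, the two costs add [Corollary (1)].

- We prove that a translator which outperforms density estimation of its source in total variation must lose pointwise cycle-consistency, in any pair of dimensions [Proposition (3)].

- In equal dimensions, we establish the sharp trade-off between sample size, Lipschitz constant and cyclic loss [Theorem (2)].

## 2 Related work

Minimax rates for generative models usually take the source as known and the target as unknown. This is the case for adversarial estimators [3] and for transport-based density estimators [5, 6]. Wasserstein rates for smooth densities are given in [4]. Salmona *et al.* [7] bound from below the error of Lipschitz generators on multimodal targets, again for a known source.

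Estimation of a prescribed optimal transport map from two samples is studied in [8, 9], and Balakrishnan [10] considers the limits of estimating any valid transport map. Statistical analyses of cycle-consistent objectives include [1, 11, 12]. For the discrepancy between translated and target laws, the best guarantee we know of comes from estimating the source and transporting the estimate. It costs $n^{-m/(2m+k)}$ in total variation and, for $k\ge3$, $n^{-(m+1)/(2m+k)}$ in Wasserstein distance [4]. We show that this can be improved polynomially, and by exactly how much.

Several ingredients of our constructions are classical. Wrapping a smooth density around a torus makes it nearly uniform, which is Poincaré's method of arbitrary functions [13]. Extracting uniformity by a random many-to-one map is the idea of the leftover hash lemma [14]. Randomization gains a factor $L^{-k/2}$ in cubature with $L^k$ nodes [15, 16], and generic projections gain Sobolev regularity [17]. Our Lemma (2) belongs to this circle of ideas. We also use Moser's flow [18] and a variant of Assouad's hypercube [19]. To our knowledge, the minimax rates, the lower bounds over all data-dependent Lipschitz maps, and the trade-off with cycle-consistency are new.

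## 3 Preliminaries

### 3.1 Notations

The target and source spaces are the flat tori $\mathcal X=\mathbb T^d$ and $\mathcal Y=\mathbb T^k$, where $\mathbb T=\mathbb R/\mathbb Z$. Both carry the geodesic distance $|\cdot|$ and the uniform law $\lambda$. Cubes are discussed in Remark (2). We identify a law with its density and write $G_\#\nu$ for a pushforward. With $e(t)=\exp(2\pi it)$, the Fourier coefficients of $f$ are $f[\eta]=\int f(x)e(-\eta\cdot x)\,dx$.

Constants $c,C,L_0,\delta_0$, and those implied by $\lesssim$ and $\asymp$, depend only on the dimensions, the smoothness indices and the radius $B$ below. We write $x\vee y$ and $x\wedge y$ for the maximum and minimum, and $x_+=x\vee0$.

### 3.2 Problem setup

Let $\mu$ be the target law on $\mathcal X$, and let $Y_1,\dots,Y_n$ be i.i.d. from the source law $\nu$ on $\mathcal Y$. A *procedure* is a measurable rule that turns the sample into a backward translator $\hat G:\mathcal Y\to\mathcal X$, and possibly a forward one $\hat F:\mathcal X\to\mathcal Y$. The cyclic loss is the pointwise one used in training [2],

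$$\mathcal L_{cyc}(\mu,\nu,F,G)=\mathbb E_{x\sim\mu}|x-G(F(x))|+\mathbb E_{y\sim\nu}|y-F(G(y))|.$$

To isolate the role of the source, we treat $\mu$ as known, except in Corollary (1).

## 4 Theoretical analysis

### 4.1 Data distributions

Fix $B\ge2$ and an integer $m\ge1$.

**Definition 1** (Smooth densities). *The class $\mathcal P_k^m$ consists of the probability densities $p\ge1/B$ on $\mathbb T^k$ whose weak derivatives satisfy $\|\partial^\alpha p\|_\infty\le B$ for all $|\alpha|\le m$.*

**Assumption 1.** *We have $\nu\in\mathcal P_k^m$ and $\mu\in\mathcal P_d^1$.*

All results are uniform in $\mu$. Throughout, we write

$$N=n^{1/(2m+k)}$$

for the highest frequency of the source that $n$ observations can resolve.

### 4.2 Class of discriminator functions

We use the $L^1$ distance, which is twice the total variation, and the 1-Wasserstein distance:

$$D_0(P,Q)=\sup_{\|g\|_\infty\le1}\int g\,d(P-Q),\qquad D_1(P,Q)=\sup_{\mathrm{Lip}(g)\le1}\int g\,d(P-Q).$$

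For $f,f'\in L^2$ of equal mass and $\gamma\in\{0,1\}$, Parseval's identity gives

$$D_\gamma(f,f')^2\le\sum_{\eta\ne0}|\eta|^{-2\gamma}\,\big|f[\eta]-f'[\eta]\big|^2. \tag{1}$$

**Definition 2** (Translation risk). *With the infimum taken over procedures satisfying $\mathrm{Lip}(\hat G)\le L$,*

$$\mathcal R_\gamma(n,L)=\inf_{\hat G}\ \sup_{\nu\in\mathcal P_k^m}\mathbb E\,D_\gamma(\hat G_\#\nu,\mu).$$

### 4.3 Translation guarantees

**Theorem 1.** *Let $k\ge d$ and $\gamma\in\{0,1\}$, with $(d,\gamma)\ne(2,1)$. For all $n\ge1$ and $L\ge L_0$,*

$$\mathcal R_\gamma(n,L)\asymp\begin{cases}L^{-m-k/2}, & L\ge N,\\[2pt] n^{-1/2}\,(N/L)^{(d/2-\gamma)_+}, & L\le N.\end{cases}$$

*For $(d,\gamma)=(2,1)$, the lower bound holds as stated, and the upper bound holds with an extra factor $\sqrt{\log(2+N/L)}$.*

*Proof of Theorem 1.* The proof uses three lemmas, which are proved in the Appendix. The first supplies transport maps between known densities.

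**Lemma 1** (Moser's method [18]). *Let $\Omega$ be $\mathbb T^d$ or the unit cube. Let $f,g:\Omega\to[1/B',B']$ be $B'$-Lipschitz and have equal mass. There is a $C(d,B')$-bi-Lipschitz homeomorphism $T$ of $\Omega$ with $T_\#f=g$. On the cube, $T$ fixes the boundary pointwise.*

Next, let $\Pi:\mathbb T^k\to\mathbb T^d$ keep the first $d$ coordinates, and let $\iota(y)=(\cos2\pi y_j,\sin2\pi y_j)_{j\le k}\in\mathbb R^{2k}$. Draw a $d\times2k$ matrix $A$ from a fixed smooth density $\varrho$, compactly supported in $\{\|A\|_{op}<1/(4\pi)\}$. Independently, draw $U$ uniformly from $\mathbb T^d$. Define the randomly bent projection

$$\Phi(y)=\Pi y+A\iota(y)+U\pmod 1. \tag{2}$$

**Lemma 2.** *Let $p\in\mathcal P_k^m$ and $q=\Phi_\#p$. There is a constant $B'$ such that $q$ is always $B'$-Lipschitz with values in $[1/B',B']$. Moreover,*

$$\mathbb E\,|q[\xi]|^2\lesssim|\xi|^{-2m-k},\qquad\xi\in\mathbb Z^d\setminus\{0\}.$$

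*Upper bound.* Suppose first that $(A,U)$ is drawn independently of the data. Let $\mathcal Q$ be the compact class of $B'$-Lipschitz probability densities on $\mathbb T^d$ with values in $[1/B',B']$. For an integer $\ell\ge1$, the points $\ell\Phi(Y_i)$ are, given $(A,U)$, i.i.d. with density

$$q_\ell(x)=\ell^{-d}\sum_{j\in\{0,\dots,\ell-1\}^d}q\Big(\frac{x+j}{\ell}\Big).$$

Thus $q_\ell\in\mathcal Q$ and $q_\ell[\eta]=q[\ell\eta]$.

Let $\tilde q$ have mass one, the empirical Fourier coefficients of these points for $0<|\eta|<N/\ell$, and no other frequencies. An estimated coefficient has mean squared error at most $1/n=N^{-2m-k}$. Lemma (2) controls the remaining ones. Hence

$$\sigma(\eta):=\mathbb E\,\big|\tilde q[\eta]-q_\ell[\eta]\big|^2\lesssim(N\vee\ell|\eta|)^{-2m-k}. \tag{3}$$

Let $q^*$ be a $D_\gamma$-nearest point to $\tilde q$ in $\mathcal Q$, so that $D_\gamma(q^*,q_\ell)\le2D_\gamma(\tilde q,q_\ell)$. Here and below, measurability is ensured by minimizing over a sufficiently fine finite net. Take $T$ from Lemma (1) with $T_\#q^*=\mu$, and set

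$$\hat G=T\circ(\ell\Phi).$$

Then $\mathrm{Lip}(\hat G)\le C\ell$, so we can choose $\ell\asymp L$ with $\mathrm{Lip}(\hat G)\le L$. Also, $D_\gamma(\hat G_\#\nu,\mu)\le\mathrm{Lip}(T)^\gamma D_\gamma(q_\ell,q^*)$. By (1) and (3),

$$\mathbb E\,D_\gamma(\hat G_\#\nu,\mu)^2\lesssim\sum_{\eta\in\mathbb Z^d\setminus\{0\}}|\eta|^{-2\gamma}(N\vee\ell|\eta|)^{-2m-k}.$$

The series converges because $2m+k>d$. For $\ell\ge N$, it is $\lesssim\ell^{-2m-k}$. For $\ell<N$, it is $\lesssim n^{-1}(N/\ell)^{(d-2\gamma)_+}$, with an extra factor $\log(2+N/\ell)$ if $d=2\gamma$.

To remove the external randomness, fix a Borel map sending $\lambda$ on $\mathbb T^k$ to the law of $(A,U)$, and apply it to $Y_1$. Use $Y_2,\dots,Y_n$ to estimate the coefficients; when $n=1$, there are none to estimate. Since $\nu\le B\lambda$, the bound changes only by a constant factor.

*Lower bound.* As $\hat G$ depends on the data, we need perturbations of the source that remain random after the data have been seen. Partition $\mathbb T^k$ into cubes $C_i$ of side $h$, where $1/h\in\mathbb N$. Fix a smooth $\varphi\ne0$, supported in the open unit cube, with $|\varphi|\le1$. Let $\varphi_i$ be its copy on $C_i$, with the argument rescaled. For a sign vector $\varepsilon$, put

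$$u_\varepsilon=1+a\sum_i\varepsilon_i\varphi_i,\qquad Z_\varepsilon=\int u_\varepsilon,\qquad\nu_\varepsilon=u_\varepsilon/Z_\varepsilon.$$

**Lemma 3.** *For each $\theta\in(0,1)$ there is $c_\theta>0$ such that the following holds when $0<a\le c_\theta\,\big(h^m\wedge(nh^k)^{-1/2}\big)$. Every $\nu_\varepsilon$ lies in $\mathcal P_k^m$, and $u_\varepsilon$, $\nu_\varepsilon$ take values in $[1/2,2]$. Moreover, one can realize a uniform $\varepsilon$ and an $n$-sample from $\nu_\varepsilon$, together with a $\sigma$-field $\mathcal G$, a $\mathcal G$-measurable index set $I$ and an event $E\in\mathcal G$, so that:*

1. *$\mathbb P(E)\ge1/2$, and on $E$ the sample is $\mathcal G$-measurable and $|I|\ge(1-\theta)h^{-k}$;*
2. *given $\mathcal G$, the signs in $I$ are independent and uniform, and the others are determined.*

Take $\varphi\ge0$. Let $1/r\in\mathbb N$ satisfy $r\ge10\sqrt k\,Lh$, and partition $\mathbb T^d$ into cubes $Q_b$ of side $r$. Write $tQ_b$ for the concentric cube of side $tr$. Suppose that each $\psi_b$ is supported in $Q_b$, bounded by $C$, and $C/r$-Lipschitz. Testing against $\sum_b\pm\psi_b$ gives, for every law $\beta$,

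$$D_\gamma(\beta,\mu)\gtrsim r^\gamma\sum_b\Big|\int\psi_b\,d(\beta-\mu)\Big|. \tag{4}$$

We use two such families. The function $f_b$ takes values in $[0,1]$, equals one on $0.1Q_b$, and vanishes outside $0.2Q_b$. The function $g_b$ equals one on $0.4Q_b$ and has $\int g_b\,d\mu=0$. The latter exists because the density of $\mu$ lies in $[1/B,B]$.

Say that $C_i$ *visits* $b$ if $\hat G(C_i)$ meets $0.2Q_b$. Since $\mathrm{diam}\,\hat G(C_i)\le r/10$, we then have $\hat G(C_i)\subset0.4Q_b$. In particular, each cell visits at most one $b$. Let $M_b$ count the visitors of $b$, and set $\kappa=10^{-d}/(4B)$. Then

$$\int f_b\,d\mu\ge4\kappa r^d,\qquad\int f_b\,d\hat G_\#\nu_\varepsilon\le2h^kM_b.$$

Apply Lemma (3) with $\theta=\kappa/8$, and condition on $\mathcal G$ within $E$. This fixes $\hat G$. There are two cases.

If $M_b\le\kappa r^dh^{-k}$ for at least half of the indices $b$, then (4) with $\psi_b=f_b$ gives $D_\gamma(\hat G_\#\nu_\varepsilon,\mu)\gtrsim r^\gamma$.

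Otherwise, at least $r^{-d}/2$ indices have $M_b>\kappa r^dh^{-k}$. At most $(2\theta/\kappa)r^{-d}=r^{-d}/4$ indices have more than $\frac\kappa2r^dh^{-k}$ visitors outside $I$. So at least $r^{-d}/4$ indices have at least $\frac\kappa2r^dh^{-k}$ visitors in $I$. For any of them,

$$Z_\varepsilon\int g_b\,d(\hat G_\#\nu_\varepsilon-\mu)=t_b+a\sum_{i\in I}\varepsilon_i\int\varphi_i\,(g_b\circ\hat G),$$

where $t_b$ is $\mathcal G$-measurable. For each visitor, the last integral equals $h^k\int\varphi$. By symmetry and Khintchine's inequality, the conditional mean absolute value of the right side is $\gtrsim ah^k(r^dh^{-k})^{1/2}$. Now (4) yields

$$\mathbb E\big[D_\gamma(\hat G_\#\nu_\varepsilon,\mu)\mid\mathcal G\big]\gtrsim a\,h^{k/2}r^{\gamma-d/2}. \tag{5}$$

Since $h\le r\le1$ and $k\ge d$, we have $ah^{k/2}r^{-d/2}\lesssim1$. Thus (5) holds in the first case too, and it bounds $\mathcal R_\gamma(n,L)$ from below because $\mathbb P(E)\ge1/2$.

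Finally, take $1/h=\lceil10\sqrt k\,(L\vee N)\rceil$ and $a=c_\theta h^m$, which is admissible as $h\le1/N$. Take $1/r=\lfloor(L\vee N)/L\rfloor$ if $d>2\gamma$, and $r=1$ otherwise. Substituting in (5) gives the stated rate. $\square$

The proofs of all subsequent results are in the Appendix.

**Remark 1** (Half a derivative per dimension). For bounded $L$ and $d>2\gamma$, the rate is

$$n^{-\frac{m'+\gamma}{2m'+d}},\qquad m'=m+\frac{k-d}{2}.$$

This is the rate for estimating an $m'$-smooth density in dimension $d$. As an example, take total variation with $m=1$, $k=100$ and $d=4$. Estimating the source gives $n^{-1/102}$. Discarding 96 coordinates first gives $n^{-1/6}$. The minimax rate is $n^{-49/102}$.

Theorem (1) does not distinguish between $n=1$ and $n=L^{2m+k}$. The first observation, however, does matter, because it serves as a random seed.

**Proposition 1** (No source data). *For $k\ge d$, $\gamma\in\{0,1\}$ and $L\ge L_0$,*

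$$\inf_{\mathrm{Lip}(G)\le L}\ \sup_{\nu\in\mathcal P_k^m}D_\gamma(G_\#\nu,\mu)\asymp L^{-m}.$$

We can now treat the two-sample problem.

**Corollary 1** (Both laws unknown). *Let $k\ge d>2\gamma$ and $L\ge L_0$. Suppose that $\mu\in\mathcal P_d^{m_x}$ is seen only through $n_1$ independent observations. The minimax $D_\gamma$-error of $L$-Lipschitz backward translators, over both laws, is of order*

$$n_1^{-\frac{m_x+\gamma}{2m_x+d}}+\mathcal R_\gamma(n,L).$$

When $k<d$, a Lipschitz image of $\mathcal Y$ is a null set, so $\mathcal R_0(n,L)=2$. The Wasserstein risk can still be small. If the dimensions differ by at least three, its order does not depend on $n$.

**Proposition 2** (Raising the dimension). *If $d\ge k+3$, then $\mathcal R_1(n,L)\asymp L^{-k/(d-k)}$ for all $n\ge1$ and $L\ge L_0$.*

**Remark 2** (Cubes). The upper bound in Theorem (1) does not need $p\ge1/B$. Indeed, $\mathrm{Lip}(q_\ell)\le B'/\ell$ already forces $q_\ell\ge1/2$ once $L_0$ is large. It therefore covers sources in a ball of $W^{m,\infty}(\mathbb R^k)$ supported in the unit cube. A positive Lipschitz target density on the cube is reached by translating to $\lambda$, applying the tent map in each coordinate, and then using Lemma (1).

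**Remark 3** (ReLU translators). The lower bound covers ReLU networks of every size. Such networks, with output read modulo one, also attain the upper bound. Mollifying a lift of $\hat G$ and interpolating on fine regular triangulations gives periodic-plus-linear, piecewise affine, $2L$-Lipschitz maps that converge to it in $W^{1,k}_{loc}$. On the unit cube these are ReLU networks [20]. By [21], if maps $\mathbb R^k\to\mathbb R^k$ converge in $W^{1,k}_{loc}$, then their images of Lebesgue measure on a bounded measurable set converge in variation, provided the limit has nonzero Jacobian almost everywhere on that set. This applies to $y\mapsto(\hat G(y),y_{d+1},\dots,y_k)$. The convergence extends to all $\nu\in\mathcal P_k^m$, uniformly, because this class is compact in $L^1$. We do not bound the size of the networks.

### 4.4 Cycle consistency analysis

Lemma 5 of [1] shows that accurate translation in both directions implies cycle-consistency at the level of distributions. For the pointwise loss, sufficiently accurate translation has the opposite effect.

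Call a procedure *$\delta$-consistent* if $\mathbb E\,\mathcal L_{cyc}(\mu,\nu,\hat F,\hat G)\le\delta$ for every $\nu\in\mathcal P_k^m$. We read $1/0$ as $\infty$.

**Proposition 3** (Cost of reconstruction). *Let $d$ and $k$ be arbitrary, $n\ge1$ and $0\le\delta\le\delta_0$. Every $\delta$-consistent procedure, Lipschitz or not, satisfies*

$$\sup_{\nu\in\mathcal P_k^m}\mathbb E\,D_0(\hat G_\#\nu,\mu)\gtrsim n^{-1/2}\,(N\wedge\delta^{-1})^{k/2}.$$

In other words, a procedure with translation risk $t\le c\,n^{-m/(2m+k)}$ has worst-case cyclic loss at least of order $1\wedge(nt^2)^{-1/k}$.

In equal dimensions, this obstruction and that of Theorem (1) are the only ones. Let $\mathcal R^{cyc}(n,L,\delta)$ denote the risk $\mathcal R_0(n,L)$ restricted to $\delta$-consistent procedures.

**Theorem 2.** *Let $d=k$. For all $n\ge1$, $L\ge L_0$ and $0\le\delta\le\delta_0$,*

$$\mathcal R^{cyc}(n,L,\delta)\asymp\sqrt{\frac{K^d}{n}},\qquad K=\frac NL\vee\Big(N\wedge\frac1\delta\Big).$$

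*The upper bound is attained by a procedure for which both cycles move every point by at most $\delta/2$, $\mathrm{Lip}(\hat F)\lesssim1$, and $\mathbb E\,D_0(\hat F_\#\mu,\nu)\lesssim n^{-m/(2m+d)}$.*

Equivalently, the density estimation rate $n^{-m/(2m+d)}$ can be divided by exactly

$$\big(L\wedge(1\vee N\delta)\big)^{d/2},$$

up to constants. A cyclic loss below the resolution $1/N$ buys nothing. Above it, the gain grows until the Lipschitz budget is exhausted. The optimal translator mixes its input only within cubes of side about $1/K$.

**Remark 4** (The choice of critic). Proposition (3) fails for $D_1$. Let $d=k\ge2$, let $\Theta$ be a mixing automorphism of $\mathbb T^d$, and take $T_\#\lambda=\mu$ from Lemma (1). The maps $G_j=T\circ\Theta^j$ and $F_j=G_j^{-1}$ have zero cyclic loss. By mixing and compactness, $D_1((G_j)_\#\nu,\mu)\to0$ uniformly on $\mathcal P_d^m$, with no source data. The comparison of the two distances in [1, Theorem 3] gives no control here, since it depends on the Sobolev norms of the translated densities.

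## 5 Conclusion and Future Work

A Lipschitz translator need not learn its source. For $k\ge d$, it only has to estimate about $(N/L)^d$ Fourier coefficients of a random image of the source, and no procedure has a better rate in total variation. Cycle-consistency raises this cost, up to that of full density estimation. Several questions remain.

**Wasserstein critics:** We leave a square-root logarithmic gap at $d=2$, and the cases $d\in\{k+1,k+2\}$. Remark (4) also raises the problem of finding the Wasserstein rate for exactly invertible translators with a given bi-Lipschitz constant.

**Unequal dimensions and network size:** For $k>d$, a Lipschitz compressor with small cyclic loss faces geometric obstructions as well as statistical ones, and we have not determined the joint rate. The widths and depths needed to attain our rates are also open.

## Appendix

***Proof of Lemma (1).*** Put $u=f-g$. It suffices to find a field $v$ with $\operatorname{div}v=u$ and $\|v\|_\infty+\mathrm{Lip}(v)\le C(d,B')$, vanishing on the boundary in the case of the cube. Indeed, $\rho_t=(1-t)f+tg$ then solves the continuity equation with the uniformly Lipschitz velocity $v/\rho_t$. The time-one flow of this velocity is the required $T$.

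On the torus, let $u_j$ be the average of $u$ over $x_1,\dots,x_j$, so that $u_0=u$ and $u_d=0$. Define

$$v_j(x)=\int_0^{x_j}(u_{j-1}-u_j)(x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_d)\,dt. \tag{6}$$

The integrand has zero mean in $t$. Hence $v$ is periodic and Lipschitz, with divergence $u$.

For the cube, rescale to $[-1,1]^d$. Suppose first that $u$ is supported in $[-\frac12,\frac12]^d$. Take a smooth probability density $\vartheta$ supported in $[-\frac12,\frac12]$, and set

$$u_j=\vartheta(x_1)\cdots\vartheta(x_j)\int u\,dx_1\cdots dx_j.$$

Formula (6), with lower limit $-1$, gives a suitable field supported in $[-\frac12,\frac12]^d$.

For general $u$, consider

$$w(x)=-x\int_1^{1/\|x\|_\infty}u(tx)\,t^{d-1}\,dt.$$

This field vanishes on the boundary and is Lipschitz outside any neighbourhood of the origin. Differentiating along rays gives $\operatorname{div}w=u$ there. Let $\chi$ be smooth, zero near the origin, and one outside $[-\frac12,\frac12]^d$. Then

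$$u-\operatorname{div}(\chi w)=(1-\chi)u-\nabla\chi\cdot w$$

is Lipschitz, has zero mass, and is supported in $[-\frac12,\frac12]^d$. Apply the previous case to it and add $\chi w$. $\square$

***Proof of Lemma (2).*** Since $\|D\iota\|_{op}=2\pi$, the map $A\iota$ is $\frac12$-Lipschitz. Hence $y\mapsto(\Phi(y),y_{d+1},\dots,y_k)$ is a diffeomorphism of $\mathbb T^k$. The derivatives of this map and of its inverse are bounded uniformly in $(A,U)$. Changing variables and integrating out the last $k-d$ coordinates proves the first assertion.

For the second, write $\Phi_0=\Pi+A\iota$, so that

$$|q[\xi]|=\Big|\int p(y)\,e(-\xi\cdot\Phi_0(y))\,dy\Big|.$$

The field $V=D\Phi_0^\top\xi/|\xi|$ has $|V|\ge1/2$, and

$$e(-\xi\cdot\Phi_0)=\frac{-1}{2\pi i|\xi|}\,\frac{V}{|V|^2}\cdot\nabla e(-\xi\cdot\Phi_0).$$

Integrating by parts $m$ times gives $|q[\xi]|\le|\xi|^{-m}\sum_{|\alpha|\le m}|I_\alpha|$, where

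$$I_\alpha=\int\partial^\alpha p(y)\,b_\alpha(y,A)\,e(-\xi\cdot\Phi_0(y))\,dy.$$

The amplitudes $b_\alpha$ are smooth. Each of their derivatives in $A$ is bounded uniformly in $y$, $\xi/|\xi|$ and $A\in\operatorname{supp}\varrho$.

Expanding the square gives $\mathbb E|I_\alpha|^2\le B^2\iint|H(y,y')|\,dy\,dy'$, where

$$H(y,y')=\int b_\alpha(y,A)\,\overline{b_\alpha(y',A)}\;e\big(-\xi\cdot A(\iota(y)-\iota(y'))\big)\,\varrho(A)\,dA.$$

This is the Fourier transform of a smooth, compactly supported function of $A$, evaluated at the matrix $\xi\otimes(\iota(y)-\iota(y'))$. That matrix has norm at least $4|\xi||y-y'|$. Therefore

$$|H(y,y')|\lesssim(1+|\xi||y-y'|)^{-k-1}. \tag{7}$$

Integrating over $y,y'\in\mathbb T^k$ yields $\mathbb E|I_\alpha|^2\lesssim|\xi|^{-k}$. $\square$

***Proof of Lemma (3).*** The derivatives of $u_\varepsilon-1$ of order at most $m$ are bounded by $Cah^{-m}\le Cc_\theta$. This gives the first assertion when $c_\theta$ is small.

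Given $\varepsilon$, draw a Poisson process of intensity $16n\,u_\varepsilon$ and list its points in uniformly random order. Take the first $n$ as the sample, completing the list with fresh draws from $\nu_\varepsilon$ if necessary. Given $\varepsilon$, this is an i.i.d. sample from $\nu_\varepsilon$. The mean number of points is at least $8n$. By Chebyshev's inequality, there are fewer than $n$ with probability at most $1/6$.

The restrictions of the process to the cells are conditionally independent, with laws $P_{i,\varepsilon_i}$. They satisfy

$$\mathrm{KL}(P_{i,+},P_{i,-})\le16n\int\frac{(2a\varphi_i)^2}{1-a\varphi_i}\le128\,na^2h^k.$$

By Pinsker's inequality, their total variation distance $\tau$, which is the same for every $i$, is at most $\theta/4$ when $c_\theta$ is small. Write $P_{i,\pm}=(1-\tau)P_i^0+\tau P'_{i,\pm}$, with probability measures on the right. Generate each cell by first tossing an independent coin that selects the component.

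Let $I$ be the set of cells that use $P_i^0$. Let $\mathcal G$ be generated by the coins, the ordered process and the signs outside $I$. None of these depends on the signs in $I$, which proves the second property.

By Markov's inequality, $|I|<(1-\theta)h^{-k}$ with probability at most $1/4$. Let $E$ be the event that this does not happen and that the process has at least $n$ points. Then $\mathbb P(E)\ge1-\frac16-\frac14>\frac12$. $\square$

**Remark** (Flipping the hidden signs). Any independent randomness used by a procedure may be included in $\mathcal G$. Now take $\int\varphi=0$ and $\theta=1/2$. Let $\varepsilon'$ be $\varepsilon$ with the signs in $I$ reversed, and put $g=\sum_{i\in I}\varepsilon_i\varphi_i$. Then $\varepsilon'$ and $\varepsilon$ have the same conditional law given $\mathcal G$. On $E$,

$$\nu_\varepsilon-\nu_{\varepsilon'}=2ag,\qquad|g|\le1,\qquad\mathrm{Lip}(g)\le C/h,\qquad\int g^2\ge\tfrac12\|\varphi\|_2^2. \tag{8}$$

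***Proof of Proposition (1).*** Since $D_1\lesssim D_0$, it suffices to prove the upper bound for $D_0$ and the lower bound for $D_1$.

Take $G=T\circ(\ell\Pi)$ with $T_\#\lambda=\mu$ and $\ell\asymp L$. By (1),

$$D_0(G_\#\nu,\mu)^2\le\sum_{\eta\ne0}\big|\nu[(\ell\eta,0)]\big|^2\lesssim\ell^{-2m}.$$

Conversely, let $G$ be $L$-Lipschitz. Put $f(x)=\cos2\pi x_1$, $\psi=f\circ G$ and $v=\mathrm{Var}_\mu(f)\gtrsim1$. If $\mathrm{Var}_\lambda(\psi)\le v/2$, testing against $f$ and $f^2$ gives $D_1(G_\#\lambda,\mu)\gtrsim1$, and we are done.

Otherwise, mollify $\psi$ at scale $c/L$. This gives $\psi'$ with $\|\psi-\psi'\|_\infty\le v/4$ and $\|\partial^\alpha\psi'\|_\infty\lesssim L^{|\alpha|}$ for $|\alpha|\le m$. For a small constant $c'$, the density $\nu=1+c'L^{-m}(\psi'-\int\psi')$ lies in $\mathcal P_k^m$, and

$$\int f\,d(G_\#\nu-G_\#\lambda)=c'L^{-m}\,\mathrm{Cov}_\lambda(\psi,\psi')\ge c'L^{-m}v/4.$$

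Thus at least one of $\nu$ and $\lambda$ is translated with error $\gtrsim L^{-m}$. $\square$

***Proof of Corollary (1).*** Let $N_1=n_1^{1/(2m_x+d)}$. Estimate the Fourier coefficients of $\mu$ below frequency $N_1$, and project the result onto $\mathcal P_d^{m_x}$ in $D_\gamma$. By (1), the resulting $\mu^*$ satisfies

$$\mathbb E\,D_\gamma(\mu^*,\mu)^2\lesssim N_1^{d-2\gamma}/n_1+N_1^{-2m_x-2\gamma}\asymp N_1^{-2m_x-2\gamma}.$$

Theorem (1) with target $\mu^*$, followed by the triangle inequality, gives the upper bound.

For the lower bound, fixing $\mu$ turns the target sample into independent randomness, so the proof of Theorem (1) gives the source term. Fixing $\nu$ instead makes $\hat G_\#\nu$ an estimator of $\mu$. Apply Lemma (3) and (8) on $\mathbb T^d$, with $h\asymp1/N_1$ and $a\asymp h^{m_x}$. On $E$, the two targets indexed by $\varepsilon$ and $\varepsilon'$ are conditionally equally likely, and testing against $g$ separates them by $\gtrsim ah^\gamma$ in $D_\gamma$. This gives the classical target term. $\square$

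***Proof of Proposition (2).*** For $r\le1$, an $L$-Lipschitz image of $\mathbb T^k$ is covered by $C(L/r)^k$ balls of radius $r$. Its $r$-neighbourhood thus has $\mu$-measure at most $CL^kr^{d-k}$. This is at most $1/2$ for $r=cL^{-k/(d-k)}$, so the Wasserstein error is at least $r/2$.

For the upper bound, draw $A$ as in (2), take $\ell\asymp L$, and let $\beta$ be the image of $\nu$ under $\ell A\iota\pmod 1$. The argument for (7), with constant amplitude, gives $\mathbb E|\beta[\eta]|^2\lesssim(\ell|\eta|)^{-k}$.

We now use Fourier smoothing, as in [22]. Convolve $\beta$ with a probability kernel having first moment $\lesssim1/J$ and spectrum in $\{|\eta|\le J\}$. By (1) and $d\ge k+3$,

$$\mathbb E\,D_1(\beta,\lambda)\lesssim\frac1J+\Big(\ell^{-k}\sum_{0<|\eta|\le J}|\eta|^{-2-k}\Big)^{1/2}\lesssim\frac1J\Big(1+\ell^{-k/2}J^{(d-k)/2}\Big).$$

Choose $J=\ell^{k/(d-k)}$, and compose with $T$ satisfying $T_\#\lambda=\mu$. As before, $A$ can be generated from $Y_1$. $\square$

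***Proof of Proposition (3).*** Use Lemma (3) and (8) with

$$1/h=\lfloor N\wedge(\delta_0/\delta)\rfloor,\qquad a=c_{1/2}\,(nh^k)^{-1/2}.$$

This is admissible because $1/N\le h\le1$. On $E$, testing against $g\circ\hat F$ gives

$$
\begin{aligned}
D_0(\hat G_\#\nu_\varepsilon,\mu)+D_0(\hat G_\#\nu_{\varepsilon'},\mu)&\ge2a\int g(\hat F(\hat G(y)))\,g(y)\,dy\\
&\ge2a\Big(\int g^2-\frac Ch\int|\hat F(\hat G(y))-y|\,dy\Big).
\end{aligned}
$$

As $\nu_\varepsilon\ge1/2$, the last integral is at most $2\mathcal L_{cyc}(\mu,\nu_\varepsilon,\hat F,\hat G)$. Multiply by $\mathbf 1_E$ and take expectations. The two terms on the left contribute equally, so

$$\sup_\nu\mathbb E\,D_0(\hat G_\#\nu,\mu)\ge a\Big(\tfrac14\|\varphi\|_2^2-\frac{2C\delta}{h}\Big).$$

Since $\delta/h\le\delta_0$, the right side is $\gtrsim a$ when $\delta_0$ is small. Finally, $a\asymp n^{-1/2}(N\wedge\delta^{-1})^{k/2}$. $\square$

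***Proof of Theorem (2).*** The lower bound follows from Proposition (3), together with Theorem (1) when $L\le N$. For the upper bound, we may draw $(A,U)$ independently of the data, since the seed can be replaced by $Y_1$ as before. As $d=k$, the map $\Phi$ is a uniformly bi-Lipschitz diffeomorphism. Let $q=\Phi_\#\nu$, and let $\tilde q$ be the estimator in (3) with $\ell=1$.

*Step 1: local folding.* Let $M\in\mathbb N$, and let $s$ be an odd integer with $sM\ge N$. Define $z:\mathbb T\to\mathbb T$ on each interval $[j/M,(j+1)/M]$ as the zigzag of slopes $\pm s$ that fixes both endpoints and covers the interval $s$ times. Let $S$ apply $z$ in each coordinate.

The map $S$ is $s$-Lipschitz, preserves $\lambda$, and maps each cube of the grid of mesh $1/M$ onto itself. Inside such a cube, $S_\#f$ is the average of $f$ over $s^d$ inverse branches, each of which is 1-Lipschitz. In particular, $S_\#$ is a contraction on $L^2$. We claim that

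$$\mathbb E\,\|S_\#(\tilde q-q)\|_2^2\lesssim M^d/n. \tag{9}$$

The coefficient $\tilde q[\xi]-q[\xi]$ is $e(-\xi\cdot U)$ times a variable independent of $U$. Distinct coefficients are therefore orthogonal. Writing $e_t(x)=e(tx)$, we obtain

$$\mathbb E\,\|S_\#(\tilde q-q)\|_2^2=\sum_{\xi\in\mathbb Z^d}\sigma(\xi)\prod_{i=1}^dw(\xi_i),\qquad w(t)=\|z_\#e_t\|_2^2.$$

The $s$ preimages of a generic point under $z$ form at most two arithmetic progressions of step $2/(sM)$. Summing the geometric series gives

$$w(t)\le1\wedge\Big(s\cdot\mathrm{dist}\Big(\frac{2t}{sM},\mathbb Z\Big)\Big)^{-2}.$$

As $t$ runs over $sM$ consecutive integers, $2t$ meets each residue modulo $sM$ at most twice. The sum of $w$ over any such range is thus at most $2\sum_{j\in\mathbb Z}(1\wedge M^2/j^2)\le10M$.

Partition $\mathbb Z^d$ into the boxes $sM\big(j+[-\frac12,\frac12)^d\big)$, $j\in\mathbb Z^d$. By (3) and $sM\ge N$, we have $\sigma\lesssim n^{-1}(1+|j|)^{-2m-d}$ on box $j$. The product of the weights sums to at most $(10M)^d$ on each box. Summing over $j$ proves (9).

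*Step 2: the translators.* By (3), we also have $\mathbb E\|\tilde q-q\|_2^2\lesssim N^d/n$. Let $q^*$ be a nearest point to $\tilde q$ in $\mathcal Q$ for the norm

$$f\mapsto\|S_\#f\|_2+(M/N)^{d/2}\|f\|_2.$$

Since $q\in\mathcal Q$, it follows that

$$\mathbb E\|S_\#(q^*-q)\|_2\lesssim\sqrt{M^d/n},\qquad\mathbb E\|q^*-q\|_2\lesssim\sqrt{N^d/n}. \tag{10}$$

On each grid cube, $S_\#q^*$ and $q^*$ have equal mass, are $B'$-Lipschitz, and take values in $[1/B',B']$. Rescaling the cube to unit size only decreases their Lipschitz constants. Lemma (1) therefore transports the former to the latter while fixing the boundary. These maps glue to a $C$-Lipschitz map $R$ of the torus that preserves every grid cube and satisfies $(R\circ S)_\#q^*=q^*$. When $s=1$, take $R$ to be the identity.

Choose $T$ from Lemma (1) with $T_\#q^*=\mu$, and define

$$\hat G=T\circ R\circ S\circ\Phi,\qquad\hat F=\Phi^{-1}\circ T^{-1}.$$

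Then

$$\hat G_\#\nu-\mu=(T\circ R)_\#S_\#(q-q^*),\qquad\hat F_\#\mu-\nu=(\Phi^{-1})_\#(q^*-q).$$

By (10), the expected translation errors are $\lesssim\sqrt{M^d/n}$ and $\lesssim\sqrt{N^d/n}=n^{-m/(2m+d)}$, respectively.

The cycles $\hat F\circ\hat G$ and $\hat G\circ\hat F$ are conjugates of $R\circ S$ by the bi-Lipschitz maps $\Phi^{-1}$ and $T$. Hence there is a constant $C_0\ge1$, independent of $s$ and $M$, such that $\mathrm{Lip}(\hat G)\le C_0s$, $\mathrm{Lip}(\hat F)\le C_0$, and both cycles move every point by at most $C_0/M$. When $s=1$, both cycles are the identity.

*Step 3: the parameters.* Take $L_0\ge4C_0$ and $\delta_0\le1$, so that $K\ge1$.

If $2C_0K\ge N$, choose $s=1$ and $M=\lceil N\rceil$. The cyclic loss is then zero, and $M\lesssim K$.

Otherwise $K<N$, which forces $K\ge1/\delta$. Choose $M=\lceil2C_0K\rceil$, and let $s$ be the least odd integer with $sM\ge N$. Then $C_0/M\le\delta/2$. Since $K\ge N/L$,

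$$C_0s\le C_0\Big(\frac NM+2\Big)\le\frac L2+2C_0\le L.$$

In both cases all constraints hold, and the backward translation error is $\lesssim\sqrt{K^d/n}$. $\square$
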